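# Score Explosion in Porous Medium Diffusion: A Double Logarithmic Law at Nondegenerate Contacts and a Topological Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic diffusion models use a smoothed porous medium equation as their forward process, so that the score stays finite for compactly supported data. We study when and how fast the score explodes once the smoothing is removed. Our setting is the quadratic porous medium equation on $\mathbb R^d$, $d\ge2$, with compactly supported data. Suppose two smooth fronts touch at time $t_*$ with nondegenerate relative curvature, as happens for every finite data set with at least two points. Near the contact, the maximum of the score then has exact order $(t-t_*)^{-1/2}$. Yet the score mollified at scale $\epsilon$ has maximum of exact order $\log\log(1/\epsilon)$, and the optimal spatial modulus of continuity of the density is $r\log\log(1/r)$. We also characterize bounded scores. Outside the support of the data, the score is bounded near a free boundary point if and only if the front is smooth there, or two smooth fronts collide at one instant along a whole hypersurface. Under a lower bound on the mass of small balls, it follows that the score explodes at a positive time whenever the support of the data is split by a hyperplane or is a closed connected manifold of positive dimension.

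## 1 Introduction

Score-based generative models transport data to noise and learn the vector field that reverses this transport (Song et al. 2020). Their convergence theory depends on the size and regularity of that field (Chen et al. 2022; De Bortoli 2022). For compactly supported data, the usual score $\nabla\log\rho$ is unbounded near the initial time.

To avoid this, Elamvazhuthi et al. (2024) proposed a deterministic forward process with score $\nabla K_\epsilon*\rho$, where $K_\epsilon$ is a mollifier. They analyze it through its limit as $\epsilon\to0$, the porous medium equation, whose score is $\nabla\rho$. Their error estimate assumes that this limiting score is Lipschitz, and they note that it need not be. This leaves two questions. For which data does the limiting score stay bounded? When it does not, how severe is the explosion?

These are also questions in the regularity theory of the porous medium equation. In one dimension the score is bounded at positive times (Aronson 1969). In higher dimensions it is bounded at large times (Caffarelli, Vázquez, and Wolanski 1987), but it is unbounded for the radial solution of Aronson and Graveleau (1993), which fills a hole. Elongated holes were studied numerically and by formal asymptotics (Angenent et al. 2001), and Lacey and Vázquez (1992) studied the local behavior of interacting fronts. Flat fronts are smooth (Kienzler, Koch, and Vázquez 2018). So are moving fronts of solutions that are monotone in a cone of directions (Liu, Wang, and Zhou 2026). Jacobs (2022) constructed flow maps without any bound on the score. To our knowledge, neither the sharp regularity at a contact nor a characterization of bounded scores has been published.

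We give both, for compactly supported data in dimension $d\ge2$. When two round clusters touch, the neck between them opens with speed $(t-t_*)^{-1/2}$. This alone does not make the score large, because a corner between two slow fronts can travel arbitrarily fast. We show that the corner is rounded at once and that the score reaches the speed of the neck. However, at distance $\theta$ from the contact point the score is large only where $\rho\le\exp(-e^{c/\theta})$, and this threshold is sharp up to the value of $c$. The double logarithm comes from this threshold. The characterization of bounded scores then gives a topological obstruction, which applies to all data satisfying a lower mass bound.

Section 2 recalls the model. Section 3 states the results, and Section 4 gives examples. Section 5 collects the known facts that we use, and Section 6 contains the proofs.

## 2 Background

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, $d\ge2$. Let $K$ be a centered Gaussian density and $K_\epsilon=\epsilon^{-d}K(\cdot/\epsilon)$. Without confinement, the law of the deterministic forward process solves

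$$\partial_t\rho^\epsilon=\nabla\cdot(\rho^\epsilon\,\nabla K_\epsilon*\rho^\epsilon),\qquad \rho^\epsilon(0)=\mu. \tag{1}$$

Its limit is the porous medium equation

$$\partial_t\rho=\nabla\cdot(\rho\nabla\rho),\qquad\rho(0)=\mu. \tag{2}$$

Throughout, $\rho$ is the solution of (2) on $\mathbb R^d$. A confining potential $\lambda|x|^2/2$ only changes variables: the confined solution is $e^{d\lambda t}\rho\big(e^{\lambda t}x,\frac{e^{(d+2)\lambda t}-1}{(d+2)\lambda}\big)$. We do not treat reflecting boundaries.

We write

$$P=\{\rho>0\},\qquad w=\partial_t\rho,\qquad S(x)=\inf\{t>0:\rho(x,t)>0\}.$$

The *score* is $\nabla\rho$ on $P$ and zero elsewhere. It *explodes at a positive time* if it is unbounded on $\mathbb R^d\times[\tau,T]$ for some $0<\tau<T$. We write $x=(x',x_d)$, call the $x'$ directions horizontal, and let $\nabla'$ be the gradient in $x'$.

## 3 Score Explosion in Deterministic Diffusion

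A *front* at a point is a function $\max(\phi,0)$, where $\phi(x,t)$ is smooth, and $\phi=0$ and $\nabla\phi\ne0$ at that point.

**Definition 3.1.** Let $x_0\notin\operatorname{supp}\mu$ and $t_0=S(x_0)$. The point $(x_0,t_0)$ is *regular* if $\rho$ is a front near it.

Suppose instead that, near this point and for $t\le t_0$, $\rho$ is the sum of two fronts $\max(\phi^\pm,0)$ with disjoint positivity sets. In suitable coordinates centered at $x_0$, they occupy $\{x_d>g_+(x')\}$ and $\{x_d<g_-(x')\}$ at time $t_0$, where $g_\pm(0)=0$ and $\nabla g_\pm(0)=0$. The point is a *simultaneous collision* if $g_+=g_-$ near $0$. It is a *nondegenerate contact* if $D^2(g_+-g_-)(0)$ is positive definite.

**Theorem 3.2.** *Let $(x_*,t_*)$ be a nondegenerate contact. There are a ball $B$ centered at $x_*$ and constants $\tau,c,C>0$ such that the following hold with $Q=B\times(t_*,t_*+\tau)$.*

*(i) Every free boundary point in $Q$ is regular, and for $t_*<t<t_*+\tau$,*

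$$\frac{c}{\sqrt{t-t_*}}\le\sup_B|\nabla\rho(\cdot,t)|\le\frac{C}{\sqrt{t-t_*}}.$$

*(ii) For all small $\epsilon>0$, each of the quantities*

$$\sup_{Q}|\nabla K_\epsilon*\rho|,\qquad \sup_{Q\cap\{\rho\ge\epsilon\}}|\nabla\rho|,\qquad \sup_{(x,t)\in Q,\ |v|\le\epsilon}\frac{|\rho(x+v,t)-\rho(x,t)|}{\epsilon}$$

*lies between $c\log\log(1/\epsilon)$ and $C\log\log(1/\epsilon)$.*

The next result assumes no regularity of the free boundary.

**Theorem 3.3.** *Let $x_0\notin\operatorname{supp}\mu$. The score is bounded in a neighborhood of $(x_0,S(x_0))$ if and only if this point is regular or a simultaneous collision.*

For the global result we assume

$$\limsup_{r\to0}r^{-d-2}\mu(B_r(x))=\infty\quad\text{for every }x\in\operatorname{supp}\mu. \tag{3}$$

This excludes waiting times. The *filled support* is the union of $\operatorname{supp}\mu$ and the bounded components of its complement.

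**Theorem 3.4.** *Assume (3), and suppose that the score does not explode at a positive time. Then:*

*(i) the filled support has the Čech cohomology of a point;*

*(ii) every bounded component of $\mathbb R^d\setminus\operatorname{supp}\mu$ contains a closed smooth hypersurface with points of $\operatorname{supp}\mu$ on both sides.*

*In particular, under (3) the score explodes at a positive time if a hyperplane disjoint from $\operatorname{supp}\mu$ splits it into two nonempty parts. It also does so if $\operatorname{supp}\mu$ is a compact connected submanifold of positive dimension without boundary.*

**Corollary 3.5.** *Suppose that the score explodes at a positive time and that the solutions of (1) converge to $\rho$ in distributions. Then there are $0<\tau<T$ such that $\sup_{\mathbb R^d\times[\tau,T]}|\nabla K_\epsilon*\rho^\epsilon|\to\infty$ as $\epsilon\to0$.*

Carrillo, Craig, and Patacchini (2019) give conditions for this convergence. The rates in Theorem 3.2 concern the solution of (2). We claim no rate for (1).

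## 4 Examples

**Finite data sets.** Let $\mu$ consist of finitely many atoms $x_i$, at least two. Until their supports first touch, $\rho$ is the sum of the Barenblatt solutions

$$\Big(C_i\,t^{-d/(d+2)}-\frac{|x-x_i|^2}{2(d+2)t}\Big)_+ .$$

Exactly two balls meet at any point of first contact, and they are externally tangent. The contact is therefore nondegenerate, and Theorem 3.2 applies. It also applies if this solution at an earlier positive time is used as the data.

**Clusters and manifolds.** Condition (3) holds for the uniform distribution on a finite union of bounded Lipschitz domains or on a compact submanifold. Theorem 3.4 thus gives explosion for two such domains separated by a hyperplane, whatever their shapes. It also gives explosion for every smooth simple closed curve in $\mathbb R^d$.

## 5 Mathematical Preliminaries and Definitions

A *solution* is a continuous nonnegative weak solution of $u_t=\frac12\Delta u^2$. It is smooth where it is positive. The rescaling $u(rx,rt)/r$ preserves the equation and the values of first derivatives. Constants $c,C>0$ may depend on $\rho$ and on the base point, but not on the small parameters $\theta,r,\epsilon$.

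We use the following facts. A general reference is Vázquez (2007).

**(F1)** For each $\tau>0$, $\rho$ is bounded on $\{t\ge\tau\}$. Its support is bounded on bounded time intervals. The function $S$ is finite, and it is bounded away from zero near each point outside $\operatorname{supp}\mu$. If $\operatorname{supp}\mu\subset B_R$ and $|\nu|=1$, then $\rho$ is nonincreasing in the direction $\nu$ on $\{x\cdot\nu>R\}$.

**(F2)** (Aronson and Bénilan 1979) We have $\Delta\rho\ge-k/t$ with $k=d/(d+2)$. In particular $P=\{t>S(x)\}$.

**(F3)** Solutions obey the comparison principle. Solutions bounded by $1$ obey uniform interior Hölder estimates (DiBenedetto and Friedman 1985). A solution on all of $\mathbb R^d$ is determined at later times by its values at one time (Dahlberg and Kenig 1984).

**(F4)** (Kienzler, Koch, and Vázquez 2018, Theorem 1) There is $\delta_0>0$ with the following property. If a solution satisfies $(x_d+t-\delta_0)_+\le u\le(x_d+t+\delta_0)_+$ on $B_1\times(-1,0]$, then in $B_{1/2}\times(-1/2,0]$ its free boundary is smooth, and $u$ is smooth up to it with $\nabla u\neq0$. Other slopes follow by scaling.

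**(F5)** (Aronson and Caffarelli 1983) We have $\mu(B_r(x))\le C\big(r^{d+2}/t+t^{d/2}\rho(x,t)^{1+d/2}\big)$. Hence (3) implies $S=0$ on $\operatorname{supp}\mu$.

**Interior estimates.** Where $u$ is comparable to a positive constant, rescaling makes the equation uniformly parabolic. This gives three estimates at a point $z=(x,t)$.

**(I1)** If $s/C\le u\le Cs$ within distance $s/C$ of $z$, then $|\nabla u(z)|\le C'$.

**(I2)** There is $N=N(d)$ with the following property. Suppose $u\le A$ within distance $1/2$ of $z$, where $A\ge2$, and let $q=\min(u(z),1)>0$. Then within distance $(q/A)^N$ of $z$, $u$ is positive and its first and second derivatives are at most $(A/q)^N$. To see this, apply the Hölder estimate to $u(x,t/A)/A$, and then the uniformly parabolic estimates.

**(I3)** Suppose $u(z)=h>0$ and $|\nabla u|\le L$ on $B_{h/L}(x)\times(t-h/L^2,t+h/L^2)$. On a proportionally smaller cylinder, $h/2\le u\le2h$ and

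$$|\nabla^j\partial_t^lu|\le C_{j,l}\,h\,(L/h)^j(L^2/h)^l.$$

Indeed, scale to $h=L=1$. While $u(x,\cdot)\in[3/4,5/4]$, a smooth spatial average of $u$ over $B_{1/16}(x)$ has bounded time derivative and differs from $u(x,\cdot)$ by at most $1/16$. So this condition persists for a fixed time.

**A barrier.** For $A,R,\sigma>0$, the function

$$\Psi_\sigma(x,t)=AR\,\frac{\sigma+|x|^2/(2R^2)}{1-(d+2)At/R},\qquad 0\le t\le T_0:=\frac{R}{3(d+2)A},$$

satisfies $\partial_t\Psi_\sigma\ge\Psi_\sigma\Delta\Psi_\sigma+|\nabla\Psi_\sigma|^2$. Comparison gives the following statement.

**(B)** Let $u\le2AR$ on $B_{2R}\times[0,T]$, with $T\le T_0$. If $u(\cdot,0)\le AR/8$, then $u\le AR$ on $B_R\times[0,T]$. If $u(\cdot,0)=0$, then $u(0,T)=0$.

**The linearized operator.** On $P$ put $\mathcal L=\partial_t-\rho\Delta-2\nabla\rho\cdot\nabla$. From $w=\rho\Delta\rho+|\nabla\rho|^2$ we obtain

$$\mathcal Lw=w\Delta\rho,\qquad \mathcal L\partial_i\rho=\partial_i\rho\,\Delta\rho,\qquad \mathcal Lf(\rho)=-|\nabla\rho|^2(\rho f''+f'). \tag{4}$$

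In particular $\mathcal L\log\rho=0$. Finally, if $\alpha w+v\cdot\nabla\rho\ge0$ at all points of $P$ on a segment with direction $(v,\alpha)$, then $\rho$ is nondecreasing along that segment.

## 6 Analysis

### Fronts do not slow down

Call a solution *advancing* if $u_t\ge c_0>0$ and $|\nabla u|^2\le2u_t$ wherever $u>0$. The use of solutions of the linearized equation to control the free boundary goes back to Caffarelli, Vázquez, and Wolanski (1987).

**Lemma 6.1.** *If $x_0\notin\operatorname{supp}\mu$, then $\rho$ is advancing near $(x_0,S(x_0))$. There $S$ is Lipschitz and*

$$\rho(x,t)\ge c_0\,(t-S(x)). \tag{5}$$

*Proof.* Put $W=tw+\rho$. By (4) and (F2), on $P$,

$$W\ge(1-k)\rho+t|\nabla\rho|^2,\qquad \mathcal LW=W\Delta\rho,\qquad\mathcal L(tW)\ge(1-k)W.$$

Choose $\tau>0$ and $\zeta\in C_c^\infty$ with $\zeta=1$ near $x_0$ and $\zeta=0$ on $\operatorname{supp}\rho(\tau)$. For $t\ge\tau$, Young's inequality gives

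$$\mathcal L(\zeta^2/t)=-\frac{\zeta^2}{t^2}-\frac{\rho\Delta\zeta^2+4\zeta\nabla\zeta\cdot\nabla\rho}{t}\le C(\rho+|\nabla\rho|^2).$$

Thus for small $c$, the function $f=tW-c\zeta^2/t$ satisfies $\mathcal Lf\ge0$. It is bounded below, and it is nonnegative on $P\cap\{t=\tau\}$.

Let $M$ bound $\rho$ for $t\ge\tau$, and let $\eta>0$. The strict supersolution $f+\eta(t+\log(M/\rho))$ tends to $+\infty$ as $\rho\to0$. Hence it has no negative minimum on any bounded time interval. Letting $\eta\to0$ gives $f\ge0$.

Since $\rho$ is small near $(x_0,S(x_0))$, we get $w\ge c_0$ there. Then $|\nabla\rho|^2\le w+k\rho/t\le2w$, so $|\nabla\rho|\le Cw$. Therefore $\rho$ is nondecreasing in the directions $(v,C)$ with $|v|\le1$, and $S$ is Lipschitz. □

When working near such a point, we translate it to the origin of space and time.

**Lemma 6.2.** *Suppose in addition that $\rho$ is Lipschitz near the origin for $t\le0$. Then near the origin, for $t>0$,*

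$$\rho(y,t)\le C(\rho(y,0)+t), \tag{6}$$

*and $|\nabla\rho(y,t)|\le C$ whenever $S(y)\le t/2$.*

*Proof.* For all $x$ we have $\rho(x,0)\le\rho(y,0)+C|x-y|$. If $A$ is a large constant and $R=\rho(y,0)+3(d+2)At$, the right side is at most $\Psi_{1/8}(x-y,0)$. Comparison gives (6).

Now let $s=t-S(y)\ge t/2$. Then $\rho(y,0)\le C\max(-S(y),0)\le Cs$. By (5) and (6), $\rho$ is comparable to $s$ within distance $cs$ of $(y,t)$. Apply (I1). □

### Bounded scores

Call a solution *tame* if, wherever it is positive,

$$|\nabla u|\le L,\qquad c_0\le u_t\le C_0,\qquad u|\nabla u_t|\le C_0,\qquad\Delta u\ge-1.$$

Form $\mathcal L$ with $u$ in place of $\rho$, and set

$$\mathcal Mf=u_t^{-1}(\mathcal L-\Delta u)(u_tf)=\mathcal Lf-2u\nabla\log u_t\cdot\nabla f.$$

This operator has bounded drift. By (4),

$$\mathcal M(\partial_iu/u_t)=0,\qquad\mathcal M(u/u_t)=-1,\qquad\mathcal M(1/u_t)=-\Delta u/u_t.$$

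Write $Q_R^-=B_R\times(-R,0]$. The next lemma adapts the directional monotonicity argument for obstacle problems (Petrosyan, Shahgholian, and Uraltseva 2012).

**Lemma 6.3.** *Let $u$ be tame on $Q_R^-$, with $R\le4$, and let $0<\kappa\le1$ and $n>0$. Suppose $f$ is smooth on $\{u>0\}$, with $f\ge-n$ and $\mathcal Mf\ge-n/R$. Suppose also that $f\ge0$ where $u\ge\kappa R$. Then $f\ge-Cn\kappa$ on $Q^-_{R/2}\cap\{u>0\}$.*

*Proof.* Rescale to $R=1$, so that $\Delta u\ge-4$. On $\{0<u\le1\}$ put

$$G=(u_t-c_0/2)^{1-\alpha}(1-\log u)^\alpha,\qquad\alpha=\frac{c_0}{2C_0}.$$

This is a concave function of the pair $(u_t,\log u)$, so (4) gives

$$(\mathcal L-\Delta u)G\ge\Big(\frac{(1-\alpha)u_t}{u_t-c_0/2}-1\Big)G\,\Delta u\ge-4G.$$

Here we used that the factor in parentheses lies in $[0,1]$. Thus $\psi=e^{4t}G/u_t$ satisfies $\mathcal M\psi\ge0$, and $\psi\to\infty$ as $u\to0$.

Given $(x_1,t_1)\in Q_{1/2}^-$ with $0<u(x_1,t_1)<\kappa$, consider

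$$f+4n(|x-x_1|^2+t_1-t)+C'n\Big(\frac\kappa{c_0}-\frac u{u_t}\Big)+\eta\psi$$

on the part of $\bar B_{1/2}(x_1)\times[t_1-\frac12,t_1]$ where $0<u\le\kappa$. For large $C'$ this is a strict supersolution of $\mathcal M$. It is nonnegative on the parabolic boundary of the cylinder and on $\{u=\kappa\}$, and it tends to $+\infty$ as $u\to0$. So it is nonnegative at $(x_1,t_1)$. Let $\eta\to0$. □

We say that $u$ *contains the wave* $q\ne0$ if $u=q\cdot x+|q|^2t$ on $\{t\le0,\ q\cdot x+|q|^2t\ge0\}$.

**Lemma 6.4.** *Let $u_j$ be tame with fixed constants on cylinders exhausting $\{t\le0\}$. Suppose that $\Delta u_j\ge-o(1)$, and that $u_j\to u$ locally uniformly with $u(0,0)=0$. Suppose there is $a>0$ such that, for every $R>0$,*

$$\inf_{Q_R^-\cap\{u_j>0\}}\partial_tu_j\to a^2 .$$

*Then $u$ contains a wave.*

*Proof.* The convergence is smooth on $\{u>0\}$, so there $u_t\ge a^2$ and $\Delta u\ge0$. Fix $\kappa=1/(8C)$, with $C\ge1$ as in Lemma 6.3, and let $R\le1$.

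We claim that $u_t=a^2$ at some point $z_R\in\overline{Q_R^-}\cap\{u\ge\kappa R\}$. Otherwise $1/u_t\le a^{-2}-2\eta$ on this compact set, for some $\eta>0$. For large $j$, Lemma 6.3 then applies to $f=a^{-2}-\eta-1/\partial_tu_j$, with parameters $2\kappa$ and $n=2\eta$. It gives $1/\partial_tu_j\le a^{-2}-\eta/2$ in $Q_{R/2}^-$, contradicting the hypothesis.

Since $\mathcal Lu_t=u_t\Delta u\ge0$, the strong maximum principle applies. It gives $u_t=a^2$ and $\Delta u=0$ at every point reachable from $z_R$ by a path in $\{u>0\}$ with nonincreasing time. At these points $|\nabla u|^2=a^2$. Hence $2|D^2u|^2=\Delta|\nabla u|^2=0$, and $u$ is an affine function $p$ of $(x,t)$.

Following segments from $z_R$ shows that $u=p$ on $\{p\ge0\}$ up to the time of $z_R$. Let $R\to0$ along a subsequence. □

*Proof of Theorem 3.3.* The score is clearly bounded near a regular point. Near a simultaneous collision we have $S\le0$, so it is bounded by Lemma 6.2.

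Conversely, let $|\nabla\rho|\le L$ near the point. For $y$ near $x_0$ and small $r$, the rescalings

$$\rho_r(x,t)=\rho(y+rx,S(y)+rt)/r$$

are tame, by Lemma 6.1, (I3) and (F2). Their subsequential limits as $r\to0$ are the *blow-ups* at $y$. These are Lipschitz solutions on $\mathbb R^{d+1}$, subharmonic in $x$. Since $c_0(t-S)_+\le\rho\le C_0(t-S)_+$, the hitting times converge as well.

By (B), $P$ meets every backward cylinder at $(y,S(y))$. The infimum of $w$ over these intersections has a limit as the radius tends to zero. So by Lemma 6.4, every blow-up contains a wave.

*Step 1: a one-dimensional blow-up.* Take a blow-up $u$ at $x_0$, and rotate so that it contains the wave $a_+e_d$ with $a_+>0$. For $t\le0$, the difference $v=u-(a_+x_d+a_+^2t)_+$ is a tame solution.

If $v\not\equiv0$, apply Lemma 6.4 to $v(R_j\cdot)/R_j$ with $R_j\to\infty$ and $a^2=\inf_{\{v>0\}}v_t$. The limit contains a wave. It vanishes on $\{x_d\ge0\}$ at time $0$, so this wave is $-a_-e_d$ with $a_->0$. In the slab between the two waves, the limit is bounded, subharmonic and zero on the boundary. Hence it vanishes there.

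The set of blow-ups is closed and invariant under rescaling. Therefore some blow-up at $x_0$ equals

$$(a_+x_d+a_+^2t)_++(-a_-x_d+a_-^2t)_+\qquad\text{for }t\le0,$$

with $a_-\ge0$. By uniqueness it is independent of $x'$ at all times. If $a_-=0$, it is a single wave at all times. Then (F4), applied in a cylinder that extends past time $0$, shows that the point is regular.

*Step 2: all nearby waves have a vertical component.* Let $a_->0$. For a horizontal unit vector $\nu$, apply Lemma 6.3 on $B_4\times(-3,1]$ to

$$f=\frac1{4L}+\frac{\partial_\nu\rho_r}{\partial_t\rho_r}.$$

Choose $\kappa$ small first, and then $r$ small along the blow-up sequence. We obtain $|\nabla'\rho_r|\le\partial_t\rho_r/(2L)$ on $B_2\times(-1,1]$.

From now on $S$ denotes the hitting time of $\rho_r$. It is uniformly close to $\min(-x_d/a_+,x_d/a_-)$. So for a fixed small $b>0$, we have $|S|<1$ on $E=\{|x'|<1,\ |x_d|\le b\}$, and $S(x',\pm b)<S(x',0)$. A wave $q$ contained in a blow-up at any $y\in E$ satisfies $|q'|\le|q|^2/(2L)\le|q|/2$. Thus $q_d\ne0$.

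*Step 3: the collision is simultaneous.* The function $S$ has no interior local minimum on a vertical segment of $E$. Indeed, at such a minimum the blow-ups would vanish on the vertical axis at time $0$, contradicting $q_d\ne0$. Hence $S(x',\cdot)$ has a unique maximum point $g(x')\in(-b,b)$, and $g$ is continuous. Also $g(0)=0$, because $S(\pm se_d)<0=S(0)$ for arbitrarily small $s$.

The maximum value $M(x')=S(x',g(x'))$ is Lipschitz. Suppose it is differentiable at $y'$ with gradient $\xi$. By (5), a blow-up $u$ at $(y',g(y'))$ satisfies $u\ge c_0(t-\xi\cdot x')$. But $u(\cdot,0)$ vanishes on a hyperplane $q^\perp$ with $q_d\ne0$, which projects onto $\mathbb R^{d-1}$. Thus $\xi=0$. It follows that $M\equiv0$.

For $t<0$, $\rho_r$ therefore vanishes near the graph of $g$. Its parts above and below the graph are separate solutions. As $r\to0$, each part converges to one of the two waves, and so does its support. By (F4), each is a front up to time $0$. At that time both free boundaries equal the graph of $g$. □

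*Proof of Theorem 3.4.* Let $O=\mathbb R^d\setminus\operatorname{supp}\mu$. The function $S$ is upper semicontinuous and vanishes exactly on $\operatorname{supp}\mu$. By Lemma 6.1 it is therefore continuous. It tends to infinity at infinity, so $S:O\to(0,\infty)$ is proper.

By Theorem 3.3, the collision points form a smooth hypersurface $\Sigma$, closed in $O$, consisting of local maxima of $S$. The function $S$ is constant on each component of $\Sigma$, so these components are compact. On $O\setminus\Sigma$, and up to $\Sigma$ from either side, $S$ is smooth with $\nabla S\neq0$.

Let $\operatorname{supp}\mu\subset B_R$. By (F1), near any $x$ with $|x|>2R$, $S$ is nondecreasing in an open cone of directions around $x$. So $x\notin\Sigma$ and $x\cdot\nabla S>0$. For large $T$, the level set $\{S=T\}$ is thus a radial graph over the sphere.

A trajectory of $\nabla S/|\nabla S|^2$ either reaches $\Sigma$, or enters $\{S>T\}$ and escapes to infinity. Both alternatives are open conditions on the starting point in $O$. Hence all trajectories in the unbounded component $O_\infty$ escape. The flow then gives a deformation retraction of $O_\infty\cup\{\infty\}$ onto the ball $\{S\ge T\}\cup\{\infty\}$. Alexander duality gives (i).

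On a bounded component of $O$, the function $S$ attains a maximum. So this component contains a component $\Sigma_0$ of $\Sigma$, and $\Sigma_0$ separates $\mathbb R^d$. Descending trajectories never reach $\Sigma$, and they accumulate on $\operatorname{supp}\mu$. Starting on the two sides of $\Sigma_0$ gives (ii).

A separating hyperplane lies in $O_\infty$ and disconnects the filled support, which violates (i). A connected support equals its filled support, by (ii). A closed manifold of positive dimension has nonzero top cohomology modulo $2$, which again violates (i). □

*Proof of Corollary 3.5.* Choose $\tau,T$ so that $\nabla\rho$ is unbounded on $\mathbb R^d\times(\tau,T)$. The fields $\nabla K_\epsilon*\rho^\epsilon$ converge to $\nabla\rho$ in distributions, so no subsequence is bounded there. □

### Propagation of monotonicity

The next lemma assumes no bound on the score. Its exponentially small error is the source of the double logarithm.

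**Lemma 6.5.** *Given $A\ge1$ and $c_0>0$, there is $\beta>0$ such that the following holds for all large $\Lambda$ and all $r>0$. Let $u$ be advancing on $B_{\Lambda r}\times(-r,\frac32r)$, with $u\le A\Lambda r$. Let $h=\alpha u_t+v\cdot\nabla u$, where $|\alpha|,|v|\le2$. If $h\ge0$ for $t<0$, then*

$$h\ge-e^{-\beta\Lambda}u_t\quad\text{on }\{u>0\}\cap\big(B_{\Lambda r/2}\times(-r,r]\big).$$

*Proof.* Take $r=1$. We have $|\nabla u|\le Cu_t$ and $\iint u_t\le C\Lambda^{d+1}$. Approximating $u$ by $(u-\sigma)_+$ shows that $u\in W^{1,1}$, with derivatives that vanish off $\{u>0\}$.

Let $u^s=u(x+sv,t+s\alpha)$. Kato's inequality gives $\partial_t(u-u^s)_+\le\frac12\Delta(u^2-(u^s)^2)_+$. Divide by $s$ and let $s\downarrow0$. Then $g=\max(-h,0)$ satisfies $g_t\le\Delta(ug)$. So for $0\le\zeta\in C_c^\infty(B_\Lambda)$ and almost every $t>0$,

$$\int g(\cdot,t)\,\zeta\le\int_0^t\!\!\int ug\,\Delta\zeta. \tag{7}$$

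Take $\zeta=\chi\exp(-b\sqrt{1+|x|^2})$, where $b=1/(32A)$ and $\chi$ is a cutoff equal to $1$ on $B_{7\Lambda/8}$. Then

$$u\Delta\zeta\le A\Lambda b^2\zeta+C\Lambda e^{-7b\Lambda/8}.$$

Gronwall's inequality yields

$$\int_{B_{3\Lambda/4}}g(\cdot,t)\le C\Lambda^{d+2}e^{-b\Lambda/16}. \tag{8}$$

We pass to a pointwise bound by a De Giorgi iteration. Put $\eta=e^{-\beta\Lambda}$, $\eta_j=2^{-j}\eta$ and $\Lambda_j=\Lambda/2+2^{-j}$. Let $g_j$ be the negative part of $h+(\eta-\eta_j)u_t$, and let $E_j$ be its integral over $B_{\Lambda_j}\times(-1,1)$. Each $g_j$ satisfies (7), and $g_{j+1}\le g_j$.

Suppose $g_{j+1}(z)>0$ at a point with $|x|\le(\Lambda_j+\Lambda_{j+1})/2$ and $0\le t\le1$. Then $g_j(z)\ge c_0\eta_{j+1}$. Put $q=\min(u(z),1)$. By (I2), $g_j\ge c_0\eta_{j+1}/2$ on a backward half-ball of radius $c\eta_j(q/(A\Lambda))^N$ at $z$. Hence $E_j\ge c(\eta_jq/\Lambda)^n$ for some $n=n(d)$, and

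$$u(z)\le A\Lambda q\le C\Lambda^2\eta_j^{-1}E_j^{1/n}.$$

Apply (7) to $g_{j+1}$, with a cutoff between the radii $\Lambda_{j+1}$ and $(\Lambda_j+\Lambda_{j+1})/2$. This gives

$$E_{j+1}\le C\,8^j\Lambda^2\eta^{-1}E_j^{1+1/n}.$$

Thus $E_j\to0$ provided $E_0\le c(\eta/\Lambda^2)^n$. By (8), this holds for $\beta=b/(32n)$ and large $\Lambda$. □

### The rate of explosion

From now on the origin is a nondegenerate contact. If $S(y)>0$, then $y$ lies in the gap between $g_-$ and $g_+$. Since $S$ is Lipschitz, there is a constant $A_1$ such that

$$|y_d|+2S(y)\le A_1|y'|^2\quad\text{whenever }S(y)>0. \tag{9}$$

**Lemma 6.6.** *There are $b,c_1,C_1>0$ with the following property. Let $\xi\in\mathbb R^{d-1}$ with $\theta=|\xi|>0$ small, and let $D_\xi=B_{b\theta}((\xi,0))\times\{|t|<2A_1\theta^2\}$. There is a vector $e=(\omega,O(\theta))$, with $|\omega|=1$, such that on $P\cap D_\xi$,*

$$|\nabla'\rho|\le C_1\theta w,\qquad e\cdot\nabla\rho\ge c_1\theta w, \tag{10}$$

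$$|\nabla\rho|\le C/\theta,\qquad w\le C/\theta^2. \tag{11}$$

*Proof.* Put $G=g_+-g_-$, so that $|\nabla G(\xi)|\ge c\theta$. Let

$$\omega=-\frac{\nabla G(\xi)}{|\nabla G(\xi)|},\qquad e=\Big(\omega,\ \tfrac12\,\omega\cdot\nabla(g_++g_-)(\xi)\Big).$$

At the points $(\xi,g_\pm(\xi))$ and time $0$,

$$e\cdot\nabla\phi^\pm=\tfrac12|\partial_d\phi^\pm|\,|\nabla G(\xi)|\ge c\theta.$$

If $b$ is small, a bound of this form persists on $B_{2b\theta}((\xi,0))\times(-2A_1\theta^2,0]$. On that set we also have $|\nabla'\phi^\pm|\le C\theta$ and $c\le\partial_t\phi^\pm\le C$. So (10) holds there.

Apply Lemma 6.5 with $r=2A_1\theta^2$ and $\Lambda r=2b\theta$, using (6) to bound $\rho$. The error $e^{-c/\theta}w$ is absorbed by adjusting $c_1$ and $C_1$. Finally, (11) follows from $c\theta w\le|\nabla\rho|\le\sqrt{2w}$. □

*Proof of Theorem 3.2(i).* If $S(y)\le t/2$, Lemma 6.2 bounds the score. Otherwise (9) gives $(y,t)\in D_{y'}$ and $|y'|\ge c\sqrt t$. Then (11) gives the upper bound.

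At a free boundary point with $t>0$, the score is locally bounded by (11). By (10), $S$ increases strictly in the direction $-e$, so the point is not a simultaneous collision. It is regular by Theorem 3.3.

At horizontal distance $\theta$ from the origin, the gap at time $0$ contains a ball of radius $c\theta^2$. By (6) and (B), $\rho$ vanishes at its center until time $c\theta^2$. Given a small $t>0$, let $y$ minimize $|y'|$ among the zeros of $\rho(\cdot,t)$ near the origin. We call $y$ a *tip*. The preceding observation and (9) give

$$S(y)=t,\qquad c\sqrt t\le|y'|\le C\sqrt t. \tag{12}$$

At the tip, the normal to the free boundary is horizontal and $w=|\nabla\rho|^2$. So (10) gives $|\nabla\rho|\le C_1|y'|\,|\nabla\rho|^2$ there. This is the lower bound. □

### The double logarithmic upper bound

**Lemma 6.7.** *Let $(y,t)\in P$ be near the origin, with $0<t<2S(y)$, and put $\theta=|y'|$. Then either $|\nabla\rho(y,t)|\le C$ or $\rho(y,t)\le\exp(-e^{c/\theta})$.*

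*Proof.* Put $t_y=S(y)$ and $\Lambda=\kappa/\theta$, where $\kappa$ is a small constant. Define

$$r_j=2^{-j}t_y,\qquad R_j=\Lambda r_j,\qquad\tau_j=t_y-r_j.$$

All balls in this proof are centered at $y$. By (9), $R_0\le\kappa A_1\theta$, so (10) is available on $B_{R_0}$.

By the first inequality in (10), $\rho$ vanishes on $\{x_d=y_d\}\cap B_{R_j}$ until time $t_y-C_1\kappa r_j$. We may assume $C_1\kappa\le1/8$. Then the two halves

$$\rho^\pm=\rho\,\mathbf 1_{\{\pm(x_d-y_d)>0\}}$$

are separate advancing solutions in $B_{R_j}$ until time $t_y-r_j/4$. Up to time $0$ they are the original fronts. So for a constant $\sigma\in(0,1/2)$ they satisfy $\pm\partial_d\rho^\pm\ge2\sigma\,\partial_t\rho^\pm$ up to that time.

Fix a large $A\ge32/\sigma$, and put $c_2=1/(6(d+2)A)$. Take $\beta$ from Lemma 6.5, and set

$$\sigma_j=2\sigma-je^{-2\beta\Lambda},\qquad J=\lfloor\sigma e^{2\beta\Lambda}\rfloor.$$

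We claim that for $0\le j\le J$:

- (a) $\pm\partial_d\rho^\pm\ge\sigma_j\,\partial_t\rho^\pm$ on $B_{R_j}\times(-t_y,\tau_j]$;
- (b) $\rho\le AR_j$ on $B_{R_j}\times(-t_y,t_y+c_2R_j]$.

For $j=0$, (a) was just noted, and (b) follows from (6). Assume both for some $j<J$.

Apply Lemma 6.5 to $\rho^\pm$ from time $\tau_j$, with $r=r_j/2$ and with $2\Lambda$ in place of $\Lambda$. This gives (a) for $j+1$.

Next, (a) and $|\nabla\rho|^2\le2w$ give $|\nabla\rho(\cdot,\tau_j)|\le2/\sigma$ on $B_{R_j}$. Since $\rho(y,\tau_j)=0$, we get $\rho(\cdot,\tau_j)\le AR_{j+1}/8$ there. For large $\Lambda$ we have $r_j+c_2R_{j+1}\le2c_2R_{j+1}$. So (B), with $R=R_{j+1}$, gives (b) for $j+1$. This proves the claim.

Let $s=t-t_y$. Then $0<2s<2t_y\le c_2R_0$. If $2s\le c_2R_J$, then (b) gives

$$\rho(y,t)\le AR_J\le2^{-J}\le\exp(-e^{c/\theta}).$$

Otherwise, choose $j<J$ with $c_2R_{j+1}<2s\le c_2R_j$. By (b) and (5), $\rho$ is comparable to $s$ within distance $cs$ of $(y,t)$. Apply (I1). □

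### The double logarithmic lower bound

We now show that the infimum of $w$ near a tip grows by at least $e^{-C/\theta}$ over each block of scales, until the score becomes large.

**Lemma 6.8.** *Let $y$ be a tip at a small time $t_y$, and put $\theta=|y'|$ and $Q_r=B_r(y)\times\{|t-t_y|<r\}$. At some point of $Q_{\theta^3}$,*

$$\rho\ge\exp(-e^{C/\theta})\qquad\text{and}\qquad|\nabla\rho|\ge c/\theta.$$

*Proof.* By the choice of $y$ and continuity, $S\le t_y$ on the vertical line through $y$. Hence (10) gives

$$S(x)\le t_y-c_1\theta s+C_1\theta|v|\quad\text{if }x'=y'+s\omega+v,\ s\ge0, \tag{13}$$

provided $s$, $|v|$ and $|x_d-y_d|$ are at most $\theta^2$.

For a starting point $z=(x,t)\in P$, let $Y_s=(Z_s,t-s)$, where

$$dZ_s=2\nabla\rho(Y_s)\,ds+\sqrt{2\rho(Y_s)}\,d\mathsf B_s,\qquad Z_0=x,$$

and $\mathsf B$ is a Brownian motion. The generator of $Y$ is $\mathcal G=-\mathcal L$. By (4), $\log\rho(Y_s)$ is a local martingale that is bounded above. It cannot tend to $-\infty$, so $Y$ does not reach the free boundary.

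Put $\delta=1/(8C_1^2)$. We prove the following claim, with a constant $A_2$ chosen below.

*Claim. Let $r\le\theta^4$, and suppose that*

$$w\le\delta/\theta^2\quad\text{on }Q_{A_2r}\cap\{\rho\ge r/2\}. \tag{14}$$

*If $z\in P\cap Q_{\theta^3r}$ and $\tau$ is the exit time of $Y$ from $Q_{A_2r}$, then*

$$\mathbb E_z\int_0^\tau(\Delta\rho)_+(Y_s)\,ds\ge e^{-C/\theta}.$$

The integral is invariant under rescaling, and so are (5), (10), (11) and (13). We therefore take $r=1$ and move $(y,t_y)$ to the origin. By (11), $\rho(z)\le C\theta<1$. Write $a=|\nabla\rho|$, and define

$$\Xi=\{a^2\le w/2\}\cap P.$$

*Step 1: it suffices to reach $\Xi$.* At a point of $\Xi$ with $\rho=h\le9$, we have $\Delta\rho=(w-a^2)/h\ge c_0/(2h)$. By (I3) with $L=C/\theta$, the bound $\Delta\rho\ge c_0/(4h)$ holds on a cylinder of radius $ch\theta^3$ and duration $ch\theta^6$ around it. With probability at least $1/2$, the process stays in this cylinder for a time $c'h\theta^6$. This contributes at least $c\theta^6$ to the integral. So it suffices to reach $\Xi\cap\{\rho\le9\}$ before leaving $Q_{A_2-1}$, with probability at least $e^{-C/\theta}$.

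Off $\Xi$ we have $a^2\ge c_0/2$. If also $\rho\ge1/2$, then (10) and (14) give

$$|\nabla'\rho|^2\le C_1^2\delta w\le a^2/4. \tag{15}$$

*Step 2: a hitting estimate.* Let $\lambda=\gamma/\theta$, where $\gamma$ is a large constant. Let $\Omega$ be a region in which $\rho\le9$, with a target set $\mathcal T\subset\partial\Omega$. Suppose that a function $\Phi$ has the following properties, with $\ell$ and $c$ independent of $\gamma$:

- $0\le\Phi\le e^{\lambda\ell}$ on $\Omega$, and $\Phi\ge1$ at the starting point;
- $\Phi\le1/4$ on $(P\cap\partial\Omega)\setminus\mathcal T$;
- $\mathcal G\Phi\ge c\lambda^2\Phi$ on $\Omega\setminus\Xi$.

Stop the process when it leaves $\Omega$, hits $\Xi$, moves a distance $D$, or has run for time $\theta$. Let $p$ be the probability that it stops in $\mathcal T\cup\Xi$.

By (11), the drift moves $Z$ by at most $C$. The martingale part has quadratic variation at most $C\theta$. So for large $D$, the distance $D$ is reached with probability at most $2de^{-cD^2/\theta}$. Since $e^{-c\lambda^2s}\Phi(Y_s)$ is a bounded submartingale up to the stopping time,

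$$1\le\tfrac14+e^{\lambda\ell}\big(e^{-c\lambda^2\theta}+2de^{-cD^2/\theta}+p\big).$$

Choosing first $\gamma$ and then $D$ large gives $p\ge e^{-C/\theta}$.

*Step 3: three stages.* We apply Step 2 three times in succession, and call the distances $D_1,D_2,D_3$.

The first stage raises the density. Take $\Omega=\{0<\rho<1\}$, $\mathcal T=\{\rho=1\}$ and $\Phi=e^{\lambda\sqrt\rho}$. The hypotheses hold because, by (4),

$$\mathcal Ge^{\pm\lambda\sqrt\rho}=\frac{a^2}4\Big(\lambda^2\pm\frac\lambda{\sqrt\rho}\Big)e^{\pm\lambda\sqrt\rho}. \tag{16}$$

The second stage starts on $\{\rho=1\}$ and moves behind the tip. Write the horizontal displacement from its starting point as $x_1\omega+x^\perp$, with $x^\perp\perp\omega$. Put

$$\psi_1=1-|x^\perp|^2,\qquad\psi_2=1-4(\rho-1)^2,\qquad\Phi=e^{\lambda x_1}\psi_1^4\psi_2^4.$$

Take $\Omega=\{\psi_1>0,\ \psi_2>0,\ x_1<\ell\}$ and $\mathcal T=\partial\Omega\cap\{x_1=\ell\}$, with $\ell$ chosen below. By (15), $|X+X'|^2\ge\frac12(|X|^2+|X'|^2)$ whenever $X$ is horizontal and $X'$ is parallel to $\nabla\rho$. Therefore

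$$\frac{\mathcal G\Phi}\Phi=\mathcal G\log\Phi+\rho|\nabla\log\Phi|^2\ge\frac{\lambda^2}4-2\lambda a+4\sum_{i=1}^2\Big(\frac{\mathcal G\psi_i}{\psi_i}+\rho\frac{|\nabla\psi_i|^2}{\psi_i^2}\Big).$$

We have $|\mathcal G\psi_1|\le C(1+a)$ and $|\nabla\psi_1|^2=4(1-\psi_1)$. Likewise $|\mathcal G\psi_2|\le Ca^2$ and $|\nabla\psi_2|^2=16a^2(1-\psi_2)$. So the sum is at least $-C(1+a)^2$. Since $a\le C/\theta$, we get $\mathcal G\Phi\ge\lambda^2\Phi/8$ for large $\gamma$.

The third stage starts where $\frac12\le\rho\le\frac32$ and lowers the density. Take $\Omega=\{\theta<\rho<9\}$, $\mathcal T=\{\rho=\theta\}$ and $\Phi=e^{\lambda(2-\sqrt\rho)}$. The hypotheses again follow from (16).

The distances $D_1$ and $D_3$ do not depend on the length $\ell$ of the second stage. Choose that length so that

$$c_0\big(c_1\ell-C_1(D_1+D_3+2)-4\big)>1,$$

and then put $A_2=D_1+D_2+D_3+3$.

By the strong Markov property, with probability at least $e^{-C/\theta}$ the process either hits $\Xi$ during these stages or reaches all three targets. In the second case it ends at a time at least $-4\theta$, with $x'=\ell\omega+v$ and $|v|\le D_1+D_3+2$. Then (5) and (13) give $\rho>\theta$, although $\rho=\theta$ on the last target. So the second case is impossible, and the claim follows.

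*Step 4: summing over scales.* Return to the variables centered at the contact. By (F2), $\Delta\rho\ge-C_2$ nearby. On $P\cap Q_{\theta^3}$, the function $\tilde w=e^{C_2t}w$ satisfies

$$-\mathcal G\tilde w=(\Delta\rho+C_2)\tilde w\ge c_0(\Delta\rho)_+.$$

Let $m(r)=\inf_{P\cap Q_r}\tilde w$, and let $r_j=\theta^{4j}$ for $j\ge1$. We may assume $2A_2\le1/\theta$. If (14) holds at $r=r_j$, then optional stopping and the claim give

$$m(r_{j+1}/\theta)\ge m(r_j/\theta)+c_0e^{-C/\theta}.$$

But $0\le m\le C/\theta^2$. So (14) fails for some $j\le e^{C'/\theta}$. This gives a point of $Q_{\theta^3}$ where $\rho\ge\theta^{4j}/2\ge\exp(-e^{C''/\theta})$ and $w>\delta/\theta^2$. By (10), $|\nabla\rho|\ge c/\theta$ there. □

*Proof of Theorem 3.2(ii).* Lemmas 6.2 and 6.7, together with (11), give

$$|\nabla\rho|\le C\log\log(1/\rho)$$

on $P$ near the contact. So $\max(\rho,\epsilon)$ has spatial Lipschitz constant at most $C\log\log(1/\epsilon)$ there, and it differs from $\rho$ by at most $\epsilon$. After shrinking $B$, this gives all three upper bounds. The Gaussian tails are negligible because $\rho$ is bounded.

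For the lower bounds, apply Lemma 6.8 at the time $t_y=(C_3/\log\log(1/\epsilon))^2$, with $C_3$ large. By (12), we obtain a point of $Q$ where

$$\rho\ge\exp\big(-\sqrt{\log(1/\epsilon)}\big),\qquad|\nabla\rho|\ge c\log\log(1/\epsilon).$$

By (I2), $\nabla\rho$ varies by $o(1)$ within distance $\sqrt\epsilon$ of this point. So $\nabla K_\epsilon*\rho$ differs from $\nabla\rho$ by $o(1)$ there. The difference quotient at scale $\epsilon$ in the direction of $\nabla\rho$ likewise equals $|\nabla\rho|+o(1)$. □

## 7 Conclusion

In dimension at least two, the porous medium limit of deterministic diffusion does not have bounded scores for general data. Under the mass condition (3), clusters separated by a hyperplane and closed connected manifolds of positive dimension force an explosion at a positive time. At a nondegenerate contact the explosion is very mild: smoothing the limiting score at scale $\epsilon$ reduces it to order $\log\log(1/\epsilon)$. This suggests that it would be hard to detect numerically. Whether the same law holds for the fixed-bandwidth equation (1) is not settled here.
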